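# Localising More Faults than Sensors: A Min-Cut Law for Self-Clearing Faults in Transmission Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long shunt faults with arbitrary unknown currents may last and still be recovered from the voltages at a few buses. The network is known and may be arbitrarily meshed. It consists of lossy single-conductor lines governed by the Telegrapher's equation, with a resistive load at every bus and generic parameters. Every finite set of candidate fault positions is shown to have a critical duration. Currents confined to a known shorter window depend Lipschitz continuously on a finite record, even when they outnumber the sensors. For longer windows they do not. If the faulted lines contain no cycle, the critical duration equals a min-cut ratio, up to an explicit additive error. In an $n\times n$ mesh of total travel time $L\asymp n^2$, it follows that $p$ separated sensors localise any $k>p/2$ separated faults within a window of length $2L/(2k-p)-O(n)$, for fixed $k$. The leading term cannot be improved. For one fault and one sensor, the threshold is found exactly, without knowledge of the fault time.

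## I. Introduction

An arc that strikes and then goes out leaves little for a repair crew to see. Its current is nonlinear and erratic, and one disturbance can start several arcs. The only evidence may be a voltage record from a single substation. How many such faults can that record locate?

Selvaratnam, Moreschini, Das, Parisini and Sandberg [1] cite transient faults as a motive for localisation in networks of distributed lines. They reconstruct the fault current at each trial position, and prove that the true position minimises a cost. However, their fault is linear, lies on a known line, and stays connected once it appears. Their measured ports must be at least as numerous as the fault ports, and the minimiser is not shown to be unique. One step of their algorithm reads off the time at which the reconstructed current starts. Our point of departure is that the current of a transient fault also *stops*. This fact can replace the fault model, the knowledge of the faulty line, and most of the sensors.

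We consider known networks of single-conductor lines with resistive bus loads and generic parameters. A set $X$ of positions is shown to have a critical duration, below which all currents in a known time window are stably determined. If the lines meeting $X$ contain no cycle, this duration is

$$\min_{\mathcal F}\ \frac{2\times(\text{total travel time of }\mathcal F)}{(\text{number of points of }X\text{ on }\mathcal F)-(\text{number of boundary buses of }\mathcal F)},$$

up to an error governed by the time needed to cross the network. The minimum runs over subnetworks with positive denominator, and sensors count as boundary buses. The error is of lower order in a large mesh, where a single sensor thus locates $k$ separated faults lasting nearly $2L/(2k-1)$.

Our contributions are *i)* this law, with one genericity condition serving all positions and loss rates (Theorem 1), *ii)* Lipschitz stability of the positions along known lines (Corollary 3), *iii)* the exact threshold for one fault of unknown onset and one sensor, under a slightly stronger genericity condition (Theorem 2), and *iv)* the asymptotically sharp trade-off between faults, sensors and duration in a mesh (Theorem 3).

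The closest earlier results concern one unknown signal. Caputo, Hamdi and Knippel [2] identify a single source of finite duration in a lumped network from two suitably placed sensors. Cheng, Lu and Yamamoto [3] recover a signal lasting at most twice the travel time of a string, given the spatial profile of the source. Komornik and Yamamoto [4] treat several point sources on a string, with a known time profile. Electromagnetic time reversal [5] locates single faults from very few sensors, as supported by simulation and experiment. Twice the total length is also the critical time for controlling a network of strings from one node [6], where the estimates depend on Diophantine properties of the lengths.

For inputs of unrestricted duration, generic invertibility of a structured system is decided by vertex cuts [7]. Our law concerns the case in which that test fails. The critical duration is a real-delay analogue of the least minimal index of Forney [8]. We know of no earlier cut formula for it, and of no uniqueness theorem for line networks in which arbitrary currents at unknown positions outnumber the sensors.

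Several tools are borrowed. Counting dimensions over sets with negligible boundary is standard for amenable groups [9]. Forests of dominant terms come from tropical linear algebra [10]. The Wronskian argument follows Roth [11] and Brownawell and Masser [12]. Coprimality plays the same role as in blind channel identification [13].

Section II poses the problems, and Section III studies the network determinants. Section IV proves the localisation theorems, Section V applies them to a mesh, and Section VI discusses their limitations.

### A. Nomenclature

*1) Sets and graphs:* The cardinality of $B$ is $\#B$. Paths do not repeat vertices, and may be trivial. If $\#B=\#B'$, a *linkage* from $B$ to $B'$ is a family of $\#B$ vertex-disjoint paths, each running from $B$ to $B'$.

*2) Functions:* The norms of $L^2(\mathbb R)$ and $L^2(0,T)$ are $\|\cdot\|$ and $\|\cdot\|_T$. Upper-case letters denote two-sided Laplace transforms. The support of a transform means that of its signal, and $\operatorname{dur}$ is the length of the smallest closed interval containing the support. The letter $K$ denotes a positive constant that may change between occurrences.

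*3) Exponential sums:* Write $z^t=e^{-st}$. For a field $\mathbb K$ and a subgroup $\Lambda\subseteq\mathbb R$, let $\mathbb K[\Lambda]$ be the ring of finite sums $\sum_{t\in\Lambda}c_tz^t$ with $c_t\in\mathbb K$. Put $\mathcal R=\mathbb C[\mathbb R]$. Least exponents add under multiplication, as do greatest exponents.

If $\Lambda$ is finitely generated, $\mathbb K[\Lambda]$ is a Laurent polynomial ring and has unique factorisation. Elements $F,G$ are *coprime* if $F\mid GH$ implies $F\mid H$. Enlarging $\mathbb K$ or $\Lambda$ gives a free module over the old ring, and so preserves coprimality. In particular, binomials with incommensurate durations are coprime.

Let $\mathcal A$ be the ring of sums $F=F^0+F^1$, where $F^0\in\mathcal R$ and $F^1$ is the transform of a compactly supported $L^2$ function. Taking the *principal part* $F^0$ is a ring homomorphism.

## II. Problem Formulation

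### A. Network modelling

Let $\Gamma$ be a finite connected simple graph, whose vertices are *buses* and whose edges are *lines*. Positions along a line are measured in travel time. Line $e$ has travel time $\tau_e>0$, surge admittance $y_e>0$ and loss rates $\alpha_e,\beta_e\ge0$. Its voltage and current satisfy

$$\partial_xv=-y_e^{-1}(\partial_t+\alpha_e)i,\qquad \partial_xi=-y_e(\partial_t+\beta_e)v .$$

The line is *distortionless* if $\alpha_e=\beta_e$, which includes the lossless case. Its *damping rate* is $a_e=(\alpha_e+\beta_e)/2$. Each bus $u$ has a conductance $g_u>0$ to ground, and Kirchhoff's laws hold there.

We regard $\Gamma$ as a metric space with distance $d$. The total length of a subset, or of a set of lines, is $\tau(\cdot)$. Put $L=\tau(\Gamma)$ and $\bar\tau=\max_e\tau_e$. The following assumption is in force throughout.

**Assumption 1 (Genericity).** The $\tau_e$ are linearly independent over $\mathbb Q$. The numbers $y_e,g_u$ are jointly algebraically independent over $\mathbb Q$.

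This excludes a set of parameters of measure zero, and places no restriction on the loss rates.

*Case Study 1 (Square mesh).* The buses form an $n\times n$ grid, with a line between each pair of neighbours. All travel times lie in a fixed compact subinterval of $(0,\infty)$, so $L\asymp n^2$.

### B. Fault localisation

Voltages are recorded at a nonempty set $\mathcal S$ of buses. Whatever its internal dynamics, a shunt fault acts on the network through the current it injects. Subtracting the known fault-free response leaves a network that starts at rest and is driven by the fault currents alone. Let $v=(v_o)_{o\in\mathcal S}$ be the resulting *record*.

**Assumption 2 (Fault model).** An *event* consists of a finite set $X$ of interior points of lines, called *sites*, and compactly supported currents $i_x\in L^2(0,\infty)$, $x\in X$. The faults are the sites with $i_x\neq0$.

No linearity, time-invariance or passivity is required of the faults.

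**Problem 1 (Several faults).** Given the record, and a window $[0,T]$ that supports all the currents, find the faults and their currents.

**Problem 2 (One fault at an unknown time).** Given the record of one sensor, and given that there is one fault, find its position.

## III. Admittance Modelling

### A. Transmission line element

For line $e$, put

$$\gamma_e^2=(s+\alpha_e)(s+\beta_e),\qquad C_e(t)=\cosh(\gamma_et),\qquad S_e(t)=\frac{s+\alpha_e}{\gamma_e}\sinh(\gamma_et).$$

We abbreviate $C_e=C_e(\tau_e)$ and $S_e=S_e(\tau_e)$. A segment of length $t$ has admittance matrix

$$\frac{y_e}{S_e(t)}\begin{bmatrix}C_e(t)&-1\\-1&C_e(t)\end{bmatrix}.\tag{1}$$

The functions $C_e(t)$, $S_e(t)$ and $(C_e(t)^2-1)/S_e(t)$ are entire in $s$. Since $\gamma_e=s+a_e+O(1/|s|)$, they differ by $O(e^{t|\operatorname{Re}s|}/|s|)$ from the $\cosh$, $\sinh$ and $\sinh$ of $(s+a_e)t$, respectively. By the Paley–Wiener theorem, they belong to $\mathcal A$, have these principal parts, and are supported in $[-t,t]$. The *principal network* is the distortionless network obtained by replacing $\alpha_e$ and $\beta_e$ by $a_e$.

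On a stretch $[q_1,q_2]$ of line $e$ with no interior source,

$$S_e(q_2-q_1)V(q)=S_e(q_2-q)V(q_1)+S_e(q-q_1)V(q_2).\tag{2}$$

For a homomorphism $\chi:(\mathbb R,+)\to((0,\infty),\times)$, the map $z^t\mapsto\chi(t)z^t$ is an automorphism of $\mathcal R$ that preserves supports. We call it a *rescaling*. The values of $\chi$ can be prescribed freely on a rationally independent set. Taking $\chi(\tau_e)=e^{a_e\tau_e}$ brings the principal network to the form

$$S_e=\tfrac12(z^{-\tau_e}-z^{\tau_e}),\qquad C_e=\tfrac12(z^{-\tau_e}+z^{\tau_e}).\tag{3}$$

These $S_e$ are pairwise coprime.

### B. Admittance matrix composition

Take as *nodes* the buses and any finite set of further points. They cut the lines into segments. Adding the matrices (1) and the loads gives the symmetric nodal admittance matrix $Y$. The entries $Z(q,q')$ of $Y^{-1}$ do not depend on the other nodes chosen. By symmetry, a current at $q$ is equivalent, outside $(q_1,q_2)$, to currents at $q_1$ and $q_2$ with the interpolation weights in (2).

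For an open set $\Omega\subseteq\Gamma$ whose boundary points are nodes, let $Y_\Omega$ be the principal submatrix on the nodes in $\Omega$. Define

$$D_\Omega=\det Y_\Omega\prod_{\text{segments in }\Omega}\frac{S}{y},\qquad D=D_\Gamma,\qquad N(q,q')=D\,Z(q,q').$$

**Lemma 1.** The function $D_\Omega$ does not depend on the choice of nodes, and the following hold.

1. $D_\Omega$ and the entries of $D_\Omega Y_\Omega^{-1}$ belong to $\mathcal A$, are supported in $[-\tau(\Omega),\tau(\Omega)]$, and are affine in each $g_u$. Their principal parts are the corresponding quantities of the principal network.
2. The coefficient of $z^{\mp\tau(\Omega)}$ in $D^0_\Omega$ is $\prod_{\text{buses }u\in\Omega}(g_u\pm\sum_{e\ni u}y_e)$ times a nonzero factor free of the loads. For the upper sign, that factor is positive.
3. $N(q,q')=\sum_\Pi D_{\Gamma\setminus\Pi}$, summed over the paths $\Pi$ from $q$ to $q'$. Moreover, $N^0(q,q')\ne0$.

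*Proof.* A new node that splits a segment into parts 1 and 2 has diagonal entry $yS/(S_1S_2)$. Eliminating it by a Schur complement shows that $D_\Omega$ is unchanged.

A minor of $Y_\Omega$ is a signed sum of products of loads and of one minor, possibly empty, of each segment matrix. After multiplication by $S/y$, the minors of (1) are

$$S/y,\qquad C,\qquad -1,\qquad y(C^2-1)/S.\tag{4}$$

This proves Clause 1. For Clause 2, let $s\to\pm\infty$ in the principal network. Then $Y$ tends to a diagonal matrix with bus entries $g_u\pm\sum_{e\ni u}y_e$.

The formula in Clause 3 is the path expansion of a cofactor [14]. It follows by grouping the terms of the cofactor according to the path they trace from $q$ to $q'$. At the least exponent, only shortest paths contribute, and each contributes positively. ∎

The record is given by

$$D\,V_o=\sum_{x\in X}N(o,x)I_x,\qquad o\in\mathcal S.\tag{5}$$

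By Lemma 1, $|D(s)|\ge e^{L\operatorname{Re}s}/K$ for large $\operatorname{Re}s$, so (5) defines a causal response.

The next lemma concerns the principal network, possibly rescaled. Suppose that its segment functions lie in $\mathbb K[\Lambda]$, where $\Lambda$ is finitely generated, $\mathbb K\subset\mathbb R$, and the $y_e,g_u$ are algebraically independent over $\mathbb K$. Then $\mathcal O=\mathbb K[\Lambda][y^{\pm1},g]$ has unique factorisation. Elements coprime in $\mathcal O$ stay coprime in its localisation $\mathbb K(y,g)[\Lambda]$, and hence in $\mathcal R$.

**Lemma 2.** For a bus $o$ and a node $q$, every prime factor of $N(o,q)$ in $\mathcal O$ involves some load.

*Proof.* Let $h$ be a prime factor free of the loads. Use only the buses and $q$ as nodes, and take a path $\Pi$ from $o$ to $q$ with the fewest buses. No other path from $o$ to $q$ uses only buses of $\Pi$. By Lemma 1, the coefficient of $\prod_{u\notin\Pi}g_u$ in $N(o,q)$ is therefore the product of $S/y$ over the segments off $\Pi$. Hence we may take $h\in\mathbb K[\Lambda]$.

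Call a segment or line *resonant* if $h$ divides its $S$. At most one whole line is resonant. Since $\Gamma$ is simple, there is a spanning tree $\Gamma'$ containing that line and the line with $q$ in its interior, where these exist. For every line $e$ outside $\Gamma'$, multiply $N(o,q)$ by $y_e$ and then set $y_e=0$. The result is $D_{\Gamma'\setminus\Pi'}\prod_{e\notin\Gamma'}S_e$, where $\Pi'$ is the tree path from $o$ to $q$ and the determinant is formed in the tree network. Thus $h\mid D_{\Gamma'\setminus\Pi'}$.

The segments of $\Gamma'$ off $\Pi'$ correspond bijectively to the buses $u$ off $\Pi'$, with $e_u$ leading from $u$ towards $\Pi'$. Let $W$ be the set of such buses with $e_u$ resonant. Consider, modulo $h$, the coefficient in $D_{\Gamma'\setminus\Pi'}$ of the product of the loads at the other buses off $\Pi'$.

By (4), a term survives only if each resonant segment supplies a $1\times1$ minor. These minors must fill the rows and columns indexed by $W$. Working outwards from $\Pi'$ forces $e_u$ to supply the entry $(u,u)$. The coefficient is thus the product of $C$ over the resonant segments off $\Pi'$ and of $S/y$ over the remaining ones. It is nonzero modulo $h$, since $C^2-S^2=1$. This is a contradiction. ∎

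**Corollary 1.** In the principal network, $D$ and $N(o,o)$ are coprime for every bus $o$.

*Proof.* Use (3) and $\mathbb K=\mathbb Q$. A common prime factor would involve some $g_u$. Both functions are affine in $g_u$, so their ratio $Z(o,o)$ would be independent of $g_u$. But

$$\partial Z(q,q')/\partial g_u=-Z(q,u)Z(u,q'),\tag{6}$$

which is nonzero by Lemma 1. ∎

## IV. Localisation

### A. Signal estimation

**Definition 1 (Critical duration).** A nonzero vector $I\in\mathcal R^X$ is *silent* if $\sum_xN^0(o,x)I_x=0$ for all $o\in\mathcal S$. Let $T^*(X)\in[0,\infty]$ be the infimum of those $T\geq0$ for which some silent vector is supported in $[0,T]$.

A silent vector is a finite train of impulses that the sensors of the principal network cannot see. We first show that such trains are the only obstruction to stability.

Given finitely many exponents, choose a subgroup $\Lambda$ containing them, with a basis $\lambda_0,\dots,\lambda_r$ such that $\lambda_0>0$ and $r\ge1$. Put

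$$\Lambda_n=\Big\{\textstyle\sum_jn_j\lambda_j\ :\ n_j\in\mathbb Z,\ |n_1|,\dots,|n_r|\le n\Big\}.$$

The given exponents lie in some $\Lambda_b$, and $\Lambda_n\pm\Lambda_b\subseteq\Lambda_{n+b}$. By Weyl's equidistribution theorem, every bounded interval $J$ satisfies

$$\#(\Lambda_n\cap J)=(2n+1)^r\big(|J|/\lambda_0+o(1)\big).\tag{7}$$

**Lemma 3.** Let $M$ be a matrix over $\mathcal A$ with $m$ columns, acting on signals by convolution. Let $J_1,\dots,J_m$ be compact intervals, and let $\varepsilon>0$. Suppose that $M^0F=0$ has no nonzero solution $F\in\mathcal R^m$ with each $F_j$ supported within $2\varepsilon$ of $J_j$. Then $\|f\|\le K\|Mf\|$ on $\prod_jL^2(J_j)$.

*Proof.* Let $J_j'$ and $J_j''$ be the closed $\varepsilon$- and $2\varepsilon$-neighbourhoods of $J_j$. Build $\Lambda_n$ from the exponents of $M^0$, which acts pointwise on arbitrary functions as a difference operator.

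Let each $f_j$ vanish outside $J''_j$. The restriction $f'$ of $f$ to $\Lambda_n$, extended by zero, is finitely supported. By hypothesis, it is a fixed linear function of $M^0f'$. The latter is supported in a fixed finite subset of $\Lambda_{n+b}$. There it differs from $M^0f$ only by terms involving the values of $f$ on $\Lambda_{n+2b}\setminus\Lambda_n$. By (7), there are $o(n^r)$ such values.

Fix $j$ and an interval $Q\subseteq J_j'$ of length $\varepsilon$. The number of points of $\Lambda_n$ in $Q$ is of order $n^r$. For large $n$, a nontrivial combination of the formulae for $f_j$ at these points therefore eliminates all the unwanted values:

$$\sum_{t\in Q\cap\Lambda_n}c_tf_j(t)=\text{a fixed finite combination of samples of }M^0f.\tag{8}$$

Let $t_1$ be the last point with $c_{t_1}\ne0$.

Now let $f\in\prod_jL^2(J'_j)$ and $t\in Q$. Then (8) applies to $f(\cdot+t-t_1)$. It expresses $f_j(t)$ through finitely many fixed translates of $M^0f$ and strictly delayed values of $f_j$. Cover $J_j'$ by finitely many intervals $Q$, and let $\eta>0$ be at most the least delay that occurs. For every $t$,

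$$\|f_j\|_{L^2(-\infty,t+\eta)}\le K\big(\|M^0f\|+\|f_j\|_{L^2(-\infty,t)}\big).$$

Finitely many iterations, starting to the left of $J'_j$, give $\|f\|\le K\|M^0f\|$.

The operator $M-M^0$ is Hilbert–Schmidt on $\prod_jL^2(J_j')$. Hence $M$ has finite-dimensional kernel and closed range on this space, and also on $\prod_jL^2(J_j)$. A nonzero kernel element in the smaller space would have infinitely many independent translates in the larger one. So $M$ is injective on the smaller space, and therefore bounded below. ∎

**Proposition 1.** If $0<T<T^*(X)$, then

$$\|i\|\le K\|v\|_{T+2L}\qquad\text{for all }i\in L^2(0,T)^X.\tag{9}$$

If $T>T^*(X)$, no such estimate holds for any finite record length. If, in addition, the lines are distortionless, some nonzero $i\in L^2(0,T)^X$ gives $v\equiv0$.

*Proof.* Let $M=[N(o,x)]$. For $T<T^*(X)$, Lemma 3 gives $\|i\|\le K\|Mi\|$. The signal $Mi$ is supported in $[-L,T+L]$. By (5), it is the convolution of $v$ with a finite measure supported in $[-L,L]$. This proves (9).

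For $T>T^*(X)$, take a silent vector supported in $[0,T-\varepsilon]$. It can be chosen real, because $M^0$ has real coefficients. Its convolutions with $L^2(0,\varepsilon)$ form an infinite-dimensional subspace of $\ker M^0$, and $M$ is compact on $\ker M^0$. By the lower bound on $D$, any finite part of the record depends boundedly on $Mi$. So (9) fails. For distortionless lines, $M=M^0$. ∎

### B. Algebraic analysis

It remains to compute $T^*(X)$. The lemmas and the proposition of this subsection concern the principal network.

**Definition 2 (Cut ratio).** For a set $\mathcal F$ of lines, let $\partial\mathcal F$ consist of the buses of $\mathcal F$ that carry a sensor or meet a line outside $\mathcal F$. Put

$$\sigma(\mathcal F)=\#\{x\in X:x\text{ lies on }\mathcal F\}-\#\partial\mathcal F,\qquad \rho(X)=\min_{\sigma(\mathcal F)\ge1}\frac{2\tau(\mathcal F)}{\sigma(\mathcal F)},$$

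with $\min\emptyset=\infty$.

**Definition 3 (Linkage diameter).** Let $\Delta_m$ be the least number with the following property: whenever two sets of at most $m$ buses admit a linkage, they admit one of total length at most $\Delta_m$.

Thus $\Delta_1$ is the largest distance between buses, and $\Delta_m\le m\Delta_1$ in a radial network.

**Lemma 4.** $T^*(X)\le\rho(X)$.

*Proof.* Let $\sigma=\sigma(\mathcal F)\ge1$ and $\sigma T>2\tau(\mathcal F)$. Cut $\mathcal F$ at the sites into $l$ segments. On a segment $[0,t]$ of line $e$, seek a voltage

$$V(\xi)=e^{-(s+a_e)\xi}F+e^{-(s+a_e)(t-\xi)}F',$$

with $F,F'\in\mathcal R$ supported in $\Lambda_n\cap[0,T-t]$. Here $\Lambda_n$ is built from the segment lengths. Put $V=0$ off $\mathcal F$.

Impose Kirchhoff's laws at the buses of $\mathcal F$, continuity at the sites, and $V=0$ on $\partial\mathcal F$. A bus imposes as many equations as it has segments of $\mathcal F$, plus one if it lies in $\partial\mathcal F$. A site imposes one. There are thus $2l-\sigma$ equations, each supported in $\Lambda_{n+b}\cap[0,T]$.

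The windows of the unknowns have total length at least $2lT-2\tau(\mathcal F)>(2l-\sigma)T$. By (7), the scalar unknowns outnumber the scalar equations for large $n$, so a nonzero solution exists. The current jumps at its sites are supported in $[0,T]$. They are not all zero, since $Y$ is invertible, so they form a silent vector. ∎

For the converse, we first show that a silent vector leaves the whole network at rest.

**Lemma 5.** Let $I$ be silent and supported in $[0,T]$. Then its bus voltages belong to $\mathcal R$ and are supported in $[0,T]$. On every line $e=uw$ without sites,

$$S_e\mid C_eV_u-V_w.\tag{10}$$

*Proof.* Let $q$ be any point, and let $o\in\mathcal S$. By Lemma 1, $DV(q)$ belongs to $\mathcal R$ and is supported in $[-L,T+L]$. Since $V_o=0$, the voltages also solve the network grounded at $o$. Its determinant is $D_{\Gamma\setminus\{o\}}=N(o,o)$, so $N(o,o)V(q)\in\mathcal R$. Corollary 1 gives $V(q)\in\mathcal R$. The extreme exponents of $D$ are $\pm L$, so $V(q)$ is supported in $[0,T]$.

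Take $q$ on $e$ at distance $t$ from $u$, with $t/\tau_e$ irrational. By (2) and the addition formula, $S_e$ divides $S_e(t)(C_eV_u-V_w)$. It is coprime to $S_e(t)$, so (10) follows. ∎

The next lemma limits how many lines a low-dimensional space of short signals can keep from ringing.

**Lemma 6.** Let $\mathbb K$ have characteristic zero. Let $\mathcal W\subset\mathbb K[\mathbb R]$ be a subspace of dimension $l\ge1$, all of whose elements are supported in one interval of length $T'$. Suppose that, for each line $e$ in a set $\mathcal F'$, the binomial $S_e$ in (3) divides a nonzero element of $\mathcal W$. Then

$$2\tau(\mathcal F')\le lT'+2(l-1)\bar\tau .$$

*Proof.* Extend the $\tau_e$ to a basis of $\mathbb R$ over $\mathbb Q$. Each basis element $b$ defines a derivation $\partial_bz^t=t_bz^t$, where $t_b$ is the $b$-coordinate of $t$. These derivations commute and do not enlarge supports.

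Let the row $F=(F_1,\dots,F_l)$ be a basis of $\mathcal W$, and start a list with $F$. Whenever some $\partial_b$ takes a listed row outside the span of the list over the fraction field, append the new row. The process ends with independent rows whose span is invariant under every $\partial_b$.

Write $F=\sum_tc_tz^t$ with $c_t\in\mathbb K^l$. The terms are joint eigenvectors of the derivations, with distinct systems of eigenvalues. Each therefore lies in the span. The $c_t$ span $\mathbb K^l$, because the $F_j$ are independent. So the list has $l$ rows, and was formed with at most $l-1$ of the derivations. Its determinant $W$ is nonzero, and $\operatorname{dur}W\le lT'$.

Let $e\in\mathcal F'$ be such that $\partial_{\tau_e}$ was not used. Every derivation that was used annihilates $S_e$. A constant change of basis in $\mathcal W$ therefore makes a whole column divisible by $S_e$, so $S_e\mid W$. These factors are pairwise coprime and have durations $2\tau_e$. Their product divides $W$, which gives the claim. ∎

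To apply Lemma 6, the network equations must be reduced to relations with constant coefficients, without lengthening the signals by much. This is the central step.

**Proposition 2.** Let $m=\#X$, and suppose that the lines carrying sites contain no cycle. If a silent vector is supported in $[0,T]$, then $\rho(X)\le T+4\Delta_m+6m\bar\tau$.

*Proof.* Rescale so that (3) holds, and take only the buses as nodes.

*Step 1: A sparse system.* Let $\mathbf e_u$ be the coordinate vector of bus $u$. By (2), a current $I_x$ on $e=uw$, at distance $t$ from $u$, acts on the buses as $I_x/S_e$ times

$$S_e(\tau_e-t)\,\mathbf e_u+S_e(t)\,\mathbf e_w.\tag{11}$$

The nodal equations therefore give a vanishing linear combination of the following columns:

- the *voltage columns*, which are the columns of $Y$, with coefficients $V_u$;
- the *site column* (11), for each line with exactly one site;
- the *unit columns* $\mathbf e_u$ and $\mathbf e_w$, for each line $uw$ with several sites.

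Delete the columns with zero coefficient, and then the zero rows. What remains is a system $M\psi=0$ over the fraction field of $\mathcal R$, with every $\psi_j\ne0$.

Two sites on one line give independent vectors (11). If no column remains, some line therefore has at least three sites. Then $\rho(X)\le2\bar\tau$, and we are done.

Otherwise, let $U=\{u:V_u\ne0\}$, and let $\nu$ be the number of columns minus the number of rows. Let $\mathcal F$ consist of the lines that meet $U$ or supply a remaining site or unit column. Every row is a bus of $\mathcal F$. Suppose that $b$ buses of $\mathcal F$ are not rows. Each accounts for a deleted unit column of a line of $\mathcal F$, so $\mathcal F$ carries at least $\#\text{columns}-\#U+b$ sites. Since $U$ is disjoint from $\partial\mathcal F$, we also have $\#\partial\mathcal F\le\#\text{rows}+b-\#U$. Hence

$$\nu\le\sigma(\mathcal F)\le m.\tag{12}$$

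*Step 2: The dominant terms form a forest.* By Assumption 1, there is a non-archimedean absolute value on $\mathbb Q(y,g)$, trivial on $\mathbb Q$, with any prescribed positive values $|y_e|$ and $|g_u|$. Choose these multiplicatively independent, with $\log|g_u|$ close to $0$ and $\log|y_e|$ close to $-\tau_e$. In particular, $|y_e|<|g_u|$ for all $e,u$.

A non-archimedean absolute value extends to every field extension, so extend this one to $\mathbb C$. Then extend it to $\mathcal R$ and its fraction field by $|\sum c_tz^t|=\max|c_t|$, which is multiplicative by Gauss's lemma. For the rest of this proof, $|\cdot|$ has this meaning.

The residue field $\mathbb K$ of $\mathbb C$ has characteristic zero. For $F\neq0$, let $\bar F$ be the reduction of $F/c$, where $c$ is a constant with $|c|=|F|$. It is nonzero, and is defined up to a constant factor. On $\mathcal R$, reduction preserves divisibility and does not enlarge supports.

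The nonzero entries of $M$ are as follows.

| Entry | Absolute value | Reduction |
|---|---|---|
| diagonal entry $Y_{uu}$ | $\lvert g_u\rvert$ | $1$ |
| line entry $-y_e/S_e$ | $\lvert y_e\rvert$ | $1/S_e$ |
| unit entry | $1$ | $1$ |
| site entry | equal for both entries of the column | a binomial or monomial |

For the last line, note that the two entries of (11) have the form $\frac12(\omega^{-1}z^{t-\tau_e}-\omega z^{\tau_e-t})$ and $\frac12(\omega z^{-t}-\omega^{-1}z^t)$, with one constant $\omega\neq0$.

Call an entry $(u,j)$ *dominant* if $|M_{uj}\psi_j|$ is maximal in row $u$. Every row has at least two dominant entries, and they satisfy

$$\sum_{j:\ (u,j)\text{ dominant}}\kappa_{uj}\bar M_{uj}\bar\psi_j=0,\qquad \kappa_{uj}\in\mathbb K\setminus\{0\}.\tag{13}$$

If the line entry in row $u$ and voltage column $w$ is dominant, then $|y_eV_w|\ge|g_uV_u|$, and so

$$|V_w|>|V_u|.\tag{14}$$

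Each line therefore supplies at most one dominant line entry.

Let $\mathcal G$ be the bipartite graph on the rows and columns whose edges are the dominant entries. Along a path from column $j$ to column $j'$, the ratio $|\psi_j|/|\psi_{j'}|$ is an alternating product of the absolute values of the entries. The two entries of an intermediate site column cancel, and a unit column cannot be intermediate.

For a path between distinct voltage columns, the ratio is thus a nonempty product of distinct factors $|g_u|^{\pm1}$ and $|y_e|^{\pm1}$. By independence, it is not $1$. For the same reason, a cycle of $\mathcal G$ can pass through site columns only. That would give a cycle of lines carrying sites. Hence $\mathcal G$ is a forest, and counting its edges gives

$$\nu=\#\{\text{components of }\mathcal G\}+\sum_{\text{rows }u}(\deg_{\mathcal G}u-2)\ \ge1.\tag{15}$$

*Step 3: Matchings in the forest are short.* Let $\mu$ be a matching in $\mathcal G$ that covers all the rows. We claim that its line entries have total length at most $\Delta_m$.

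Let $B'$ be the set of rows matched to site or unit columns, so $\#B'\le m$. Let $B$ be the set of rows whose own voltage column is absent or unmatched. Draw an arrow $u\to w$ whenever row $u$ is matched to a voltage column $w\ne u$. By (14), the arrows form no cycle. They therefore form a linkage from $B$ to $B'$.

Consider any other linkage from $B$ to $B'$ in $\Gamma$. Its non-initial buses all lie in $U$. Indeed, the last offending bus on a path would belong to $B'$ or be adjacent to $U$. It would then be a row outside $U$, and so belong to $B$, whereas the buses of $B$ are all initial.

That linkage thus defines another matching of all the rows, through nonzero entries of $M$. Keep the partners of $B'$, match every other bus on a path to its successor, and match the remaining rows diagonally. This matching uses the same columns as $\mu$.

By dominance, $\mu$ maximises $\prod_u|M_{u\mu(u)}\psi_{\mu(u)}|$. Among matchings onto the same columns, it therefore maximises $\prod_u|M_{u\mu(u)}|$. For the matchings just described, the logarithm of this product is a common constant minus the length of the linkage, up to the perturbations chosen in Step 2. Only finitely many linkage lengths occur in $\Gamma$. For small enough perturbations, the linkage of $\mu$ is thus a shortest one. This proves the claim.

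*Step 4: Constant coefficients.* Root each component of $\mathcal G$ at a column. Each row then has one *parent entry*, leading towards the root, and at least one *child entry*. Choosing one child entry per row gives a matching. By (15), at most $\nu-1$ child entries are left over. The child line entries thus have total length at most $\Delta_m+m\bar\tau$.

Let $\pi_j$ be the path from the root to column $j$. If the root is moved to $j$, the parent entries on $\pi_j$ become child entries of distinct rows. By Step 3, the parent line entries on $\pi_j$ have total length at most $\Delta_m$.

Let $H$ be the product of $S_e$ over all child line entries and of $\bar M$ over all parent site entries. Define

$$h_j=H\,\frac{\prod_{\text{child entries on }\pi_j}\bar M}{\prod_{\text{parent entries on }\pi_j}\bar M},\qquad F_j=h_j\bar\psi_j .$$

All denominators in $h_j$ cancel. What remains is a factor $S_e$ for each child line entry off $\pi_j$, one for each parent line entry on $\pi_j$, and the reductions of some distinct site entries. Hence $h_j$ is a nonzero element of $\mathbb K[\mathbb R]$, supported in $[-\eta,\eta]$, where

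$$\eta=2\Delta_m+2m\bar\tau.$$

The ratio $h_j/\bar M_{uj}$ is the same for all dominant entries of a row $u$. So (13) becomes $\sum_j\kappa_{uj}F_j=0$. Working away from the roots, these relations eliminate one child column per row. The $F_j$ therefore span a $\mathbb K$-space of dimension at most $\nu$.

Let $\mathcal W$ be the span of the $F_u=h_u\bar V_u$ with $u\in U$. By Lemma 5, it lies in $\mathbb K[\mathbb R]$, and its elements are supported in $[-\eta,T+\eta]$.

*Step 5: Divisibility.* A line $e=uw$ of $\mathcal F$ without sites meets $U$. If $|V_u|>|V_w|$, reducing (10) gives $S_e\mid C_e\bar V_u$. Since $C_e^2-S_e^2=1$, it follows that $S_e\mid F_u$.

If instead $|V_u|=|V_w|$, Step 2 places the columns $u$ and $w$ in different components of $\mathcal G$. Suppose $u'w'$ is such a line too, with $u'$ in the component of $u$ and $w'$ in that of $w$. Then $|V_u|/|V_{u'}|=|V_w|/|V_{w'}|$. The two sides are monomials in disjoint sets of independent values, so $u=u'$ and $w=w'$. By (15), there are at most $\binom\nu2$ such lines.

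Remove these lines, and the lines with sites, from $\mathcal F$. If any lines remain, apply Lemma 6 to them. In either case,

$$2\tau(\mathcal F)-2m\bar\tau-\nu(\nu-1)\bar\tau\le\nu(T+2\eta)+2(\nu-1)\bar\tau .$$

Dividing by $\nu$ and using (12),

$$\rho(X)\le T+2\eta+\Big(\frac{2m-2}{\nu}+\nu+1\Big)\bar\tau .$$

The bracket is convex in $\nu$, and is at most $2m$ at both $\nu=1$ and $\nu=m$. ∎

Propositions 1 and 2 and Lemma 4 together prove our main result for the original lossy network.

**Theorem 1 (Min-cut law).** Under Assumption 1, let $X$ be any set of $m$ interior points of lines.

1. If $0<T<T^*(X)$, all currents on $X$ supported in $[0,T]$ satisfy $\|i\|\le K\|v\|_{T+2L}$, with $K$ independent of the currents.
2. If $T>T^*(X)$, no such estimate holds for any finite record length. For distortionless lines, uniqueness fails as well.
3. We always have $T^*(X)\le\rho(X)$. If the lines meeting $X$ contain no cycle, then

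$$\rho(X)-4\Delta_m-6m\bar\tau\ \le\ T^*(X)\ \le\ \rho(X).$$

*Remark 1 (Cycles).* The condition in Clause 3 is automatic for radial networks and for $m\le2$. It cannot be dropped. Take a ring of four lines, with a sensor at each bus and a site at each midpoint. Then $\rho(X)=\infty$. Yet, in the principal network, the currents $\pm C_e(\tau_e/2)$ with alternating signs are silent by (2).

### C. Estimation of fault positions

Given the record $v$ of an event on $X$, supported in $[0,T]$, assign to a trial set $X'$ the cost

$$\mathcal J(X')=\inf\|v-v'\|_{T+2L}.$$

The infimum is over the records $v'$ of currents on $X'$ supported in $[0,T]$. The following answers Problem 1.

**Corollary 2 (Uniqueness).** If $T<T^*(X\cup X')$, then $\mathcal J(X')=0$ if and only if $X'$ contains every fault. In that case, only the true currents attain the infimum.

*Proof.* Extend both current vectors by zero to $X\cup X'$, and apply (9) to their difference. ∎

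Once the faulty lines are known, the positions are stable uniformly over all waveforms.

**Corollary 3 (Stability).** Let $[x_j^-,x_j^+]$, $1\le j\le k$, be nondegenerate intervals interior to distinct lines, and let $X$ be the set of their endpoints. Suppose that $T+2k\bar\tau<T^*(X)$. Then there is $K$ such that any two events supported in $[0,T]$, with sites $x_j,x_j'\in[x_j^-,x_j^+]$, satisfy

$$\sum_j|x_j-x_j'|\,\|i_j\|\le K\|v-v'\|_{T+2L+2k\bar\tau}.$$

*Proof.* Write $S_j$ for the function $S_e(\cdot)$ of the $j$th line. Put $H_j=S_j(x_j^+-x_j^-)$, $H=\prod_jH_j$, and

$$F_j^-=S_j(x_j^+-x_j)I_j-S_j(x_j^+-x_j')I_j',$$

$$F_j^+=S_j(x_j-x_j^-)I_j-S_j(x_j'-x_j^-)I_j'.$$

By (2), $H(V-V')$ is the record of the currents $(H/H_j)F_j^\pm$ at $x_j^\pm$. These are supported in $[-k\bar\tau,T+k\bar\tau]$. After a time shift, (9) bounds their norms by the right-hand side of the claim. Next,

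$$S_j(x_j'-x_j^-)F_j^--S_j(x_j^+-x_j')F_j^+=H_j\,S_j(x_j'-x_j)\,I_j .$$

For signals with support in a fixed bounded interval, the $L^2$ norm is equivalent to that of the transform on $\operatorname{Re}s=1$. On this line, $\operatorname{Re}\gamma_e\ge1$ and $\gamma_e-s$ is bounded. Hence $|t|/K\le|S_j(t)|\le K$ for $|t|\le\bar\tau$. Multiplying the last identity by $H/H_j$ and taking norms gives the result. ∎

### D. One fault at an unknown time

Let $\mathcal S=\{o\}$, and let $x$ be the true position. Let $\Lambda_x$ be the rational span of the $\tau_e$ and of the coordinate of $x$ on its line.

**Assumption 3.** Either all the damping rates $a_e$ are equal, or the $y_e,g_u$ are algebraically independent over the countable field $\mathbb K_x$ generated by the numbers $e^{a_et}$ with $t\in\Lambda_x$.

For given travel times, loss rates and $x$, this holds for almost every $(y,g)$. It does not restrict the competing position.

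For an interior point $x'\ne x$, consider the points that lie on every path from $o$ to $x$ and on every path from $o$ to $x'$. Let $c$ be the one farthest from $o$. It is a bus, or one of $x,x'$. Let $\Omega$ be the union of the components of $\Gamma\setminus\{c\}$ that contain $x$ or $x'$. All points of $\Omega$ are farther from $o$ than $c$ is. Put

$$\lambda(q)=2\big(\tau(\Omega)-d(c,q)\big).$$

**Theorem 2 (Exact threshold).** Let Assumptions 1–3 hold. If nonzero currents $i$ at $x$ and $i'$ at $x'\neq x$ produce the same record, then

$$\operatorname{dur}i\ge\lambda(x'),\qquad \operatorname{dur}i'\ge\lambda(x),$$

whatever their starting times. Conversely, for each $\varepsilon>0$, such a pair exists with durations at most $\lambda(x')+\varepsilon$ and $\lambda(x)+\varepsilon$.

*Proof.* For $q\in\{x,x'\}$, put $P(q)=\sum_\Pi D_{\Omega\setminus\Pi}$, summed over the paths from $c$ to $q$. Every path from $o$ to $q$ splits at $c$. By Lemma 1, $N(o,q)=E\,P(q)$, where $E\ne0$ is the sum of $D_{\Gamma\setminus(\Omega\cup\Pi)}$ over the paths from $o$ to $c$. The records therefore agree exactly when

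$$P(x)I=P(x')I'.\tag{16}$$

By Lemma 1, $P(q)$ is supported in $[-\lambda(q)/2,\lambda(q)/2]$. For the converse statement, take $I=P(x')F$ and $I'=P(x)F$, where $f$ is a sufficiently delayed pulse of duration $\varepsilon$.

Now pass to the principal network. Distinct shortest paths from $c$ to $q$ have distinct sets of buses. By Clause 2 of Lemma 1, their contributions at either extreme exponent are linearly independent polynomials in the loads.

We may work in the ring $\mathcal O$ of Lemma 2, with both $x$ and $x'$ as nodes. If all $a_e$ equal $a$, rescale by $\chi(t)=e^{at}$ and take $\mathbb K=\mathbb Q$. Otherwise take $\mathbb K=\mathbb K_x$. In that case, if the coordinate $t'$ of $x'$ on its line $e'$ lies outside $\Lambda_x$, first rescale with $\chi=1$ on $\Lambda_x$ and $\chi(t')=e^{a_{e'}t'}$. By algebraic independence, the extreme contributions cannot cancel, so $\operatorname{dur}P^0(q)=\lambda(q)$.

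We claim that $P^0(x)$ and $P^0(x')$ are coprime. By Lemma 2, a common prime factor involves some $g_u$, necessarily with $u\in\Omega$. Both functions are affine in $g_u$, so $Z(o,x)/Z(o,x')$ is independent of $g_u$. By (6),

$$Z(u,x)Z(o,x')=Z(u,x')Z(o,x).$$

The vector $(N^0(o,x'),-N^0(o,x))$ is then silent for the two sensors $\{o,u\}$. By Proposition 2, some $\mathcal F$ has $\sigma(\mathcal F)\ge1$ for these sensors.

Since $\Gamma$ is connected, $\partial\mathcal F\ne\emptyset$. So $\mathcal F$ carries both sites and has a single boundary bus $b$. Every path from $x$ or $x'$ to $o$ or $u$ passes through $b$. By the choice of $c$, we have $b\notin\Omega$. But $u$ is joined to $x$ or $x'$ inside $\Omega$. This contradiction proves the claim.

In any nonzero solution over $\mathcal R$ of the principal part of (16), the first component is therefore a nonzero multiple of $P^0(x')$. Its duration is at least $\lambda(x')$. If $\operatorname{dur}i<\lambda(x')$, Lemma 3 applies to $M=[P(x),-P(x')]$, with the convex hulls of the supports of $i$ and $i'$ as windows. It gives $i=0$, a contradiction. The bound for $i'$ follows in the same way. ∎

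In a network with no cut vertex, this solves Problem 2 for short faults. With equal damping rates, it also bounds the ambiguity for faults of any finite duration.

**Corollary 4.** Let $\Gamma$ be 2-connected, let Assumptions 1–3 hold, and put $R=\max_qd(o,q)$. If $\operatorname{dur}i<2(L-R)$, no self-clearing fault at another position produces the same record. If all damping rates are equal, then for any duration the number of other positions that can do so is at most

$$\frac{\operatorname{dur}i}{2(L-R)}\le\frac{\operatorname{dur}i}{L}.$$

*Proof.* Here $c=o$ and $\tau(\Omega)=L$ for every pair of positions, which gives the first statement. Also $R\le L/2$, since any two points lie on a cycle.

Let $x_1,\dots,x_l$ be other positions that explain the record. With equal damping rates, Assumption 3 holds at every position. So $P^0(x),P^0(x_1),\dots,P^0(x_l)$ are pairwise coprime. In any nonzero solution over $\mathcal R$ of the system $P^0(x)I=P^0(x_j)I_j$, $1\le j\le l$, the component $I$ is thus a nonzero multiple of $\prod_jP^0(x_j)$. Lemma 3 gives $\operatorname{dur}i\ge\sum_j2(L-d(o,x_j))$. ∎

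## V. Application to the Case Study

### A. Assumption verification

Call a set of points in the mesh *$r$-separated* if any two are at least $r$ apart when every line is given unit length.

**Lemma 7.** In Case Study 1, let $m=2k$ and $n\ge m$. Then $\Delta_m\le4m(2m+1)n\bar\tau$.

Suppose further that there are $p<2k$ sensors, forming a $5m^2$-separated set. Let $X$ be the union of two $5m^2$-separated sets of at most $k$ sites each. Then the lines meeting $X$ contain no cycle, and

$$\rho(X)\ge\frac{2(L-2m^2\bar\tau)}{2k-p}.$$

*Proof.* Let $B$ and $B'$ admit a linkage, with $\#B\le m$. Let $\Gamma'$ be the union of the rows and columns of the mesh that pass within $m$ steps of $B\cup B'$. It has at most $4m(2m+1)n$ lines, so it suffices to find a linkage in $\Gamma'$.

If there is none, Menger's theorem gives a set $Q$ of fewer than $\#B$ buses meeting every path from $B$ to $B'$ in $\Gamma'$. Some path $\Pi$ of the original linkage avoids $Q$, and so leaves $\Gamma'$. Follow $\Pi$ from either end until it leaves the square of radius $m$ about that end. This portion lies in $\Gamma'$, and meets $m+1$ rows or $m+1$ columns of $\Gamma'$. One of them avoids $Q$. The rows and columns of $\Gamma'$ that avoid $Q$ form a connected set. We obtain a path from $B$ to $B'$ in $\Gamma'\setminus Q$, a contradiction.

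Three consecutive lines of a cycle cannot all meet $X$, by separation. It remains to bound $\rho(X)$.

Let $\sigma(\mathcal F)\ge1$, so that $\#\partial\mathcal F<m$. The rows and columns avoiding $\partial\mathcal F$ lie in one component $\Gamma_0$ of $\Gamma\setminus\partial\mathcal F$. Fewer than $m^2$ buses, and hence fewer than $2m^2$ lines, lie outside $\Gamma_0$. Either all the lines of $\Gamma_0$ belong to $\mathcal F$, or none do.

If none do, each connected piece of $\mathcal F$ has fewer than $2m^2$ lines, and so carries at most two sites. Each piece has at least two boundary buses, because the mesh has no cut vertex. This contradicts $\sigma(\mathcal F)\ge1$.

Hence $\tau(\mathcal F)\ge L-2m^2\bar\tau$, and no sensor lies in $\Gamma_0$. Each sensor is then within $2m^2$ steps of $\partial\mathcal F$. By separation, $\#\partial\mathcal F\ge p$, so $\sigma(\mathcal F)\le2k-p$. ∎

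### B. Results

**Theorem 3 (Faults, sensors and duration).** Fix $k$ and $1\le p<2k$, and put $r=20k^2$. There is a constant $K_k$, depending only on $k$, with the following property. Consider the mesh of Case Study 1 under Assumption 1, with $n\geq2k$ and with $p$ sensors forming an $r$-separated set.

1. If
$$0<T<\frac{2L}{2k-p}-K_k\,n\bar\tau,$$
the record on $[0,T+2L]$ determines the number, positions and currents of the faults, among all events supported in $[0,T]$ with at most $k$ sites forming an $r$-separated set.
2. If $T>2L/(2k-p)$, estimate (9) fails on every set of $2k$ sites. For distortionless lines, any two disjoint sets of $k$ sites then carry different events, supported in $[0,T]$, with identical records for all time.

*Proof.* For Clause 1, apply Lemma 7 and Theorem 1 to the union of the two site sets, and then use Corollary 2.

For Clause 2, the set of all lines has $\sigma=2k-p$, so $T^*(X)\le2L/(2k-p)$. Theorem 1 gives the failure of (9), and a nonzero invisible current vector in the distortionless case. Restrict that vector to the two sets, and reverse the sign of one restriction. ∎

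## VI. Concluding Remarks

For faults that clear, the length of a network can stand in for sensors. To stay hidden, a set of currents must bring every line that it excites back to rest, at a cost of about twice the travel time of that line. Each site supplies one window of freedom, and each boundary bus consumes one. Theorem 1 shows that, in a generic network whose faulted lines contain no cycle, this count is correct up to $4\Delta_m+6m\bar\tau$.

Several limitations remain. The lower bound is informative only when $\rho(X)$ exceeds that error, as it does in large meshes. The admissible durations are short in small networks, since $2L$ is about 7 ms per 1000 km of overhead line. The network must be known exactly, and the stability constants, which we have not estimated, may be very large. For several faults, a common time window must be known, and on lines with distortion we prove instability above the critical duration, but not non-uniqueness. The ambiguous currents constructed here need not come from passive faults, so the passivity constraint of [1] might raise the thresholds. Multiconductor lines and dynamic loads are not covered.
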